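# A Sharp Threshold for Testing Remaining Cross-section Correlation in Panels with Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese (2022) showed that estimating period-specific parameters invalidates the CD test, and restored its size at the expense of power. We determine when power has to be given up. For a panel with $r$ latent factors, unknown unit-specific variances and non-Gaussian errors, we construct a test that is valid for any relative growth of $N$ and $T$, any factor strengths, and any fixed number of redundant factors. Under local alternatives of magnitude $b$, the statistic is asymptotically normal with unit variance and mean $\frac12\{b^2-\sum_{j\le r}(1-\theta_j^2)_+\}$, where $\theta_j$ measures the strength of factor $j$. If every $\theta_j\ge1$, the test attains the maximin power of an oracle who observes the errors. If some $\theta_j<1$ and $N$ is proportional to $T$, no test that is valid at all strengths does so. The test also detects omitted factors and network dependence at the minimax rate.

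## 1 Introduction

Panel models absorb co-movement between units through time effects or a few latent factors, and a residual test is then used to check that nothing is left. Juodis and Reese (2022) showed that the usual check fails: estimating period-specific parameters gives the CD statistic of Pesaran (2004, 2015) a bias of order $\sqrt T$. They removed the bias with random weights and observed that this costs power. Their work leaves a basic question open. Do the incidental parameters force a loss of power, or is the loss a defect of particular statistics?

The closest later work is Pesaran and Xie (2023), who correct the CD statistic analytically. In the cited version, $N/T$ converges to a positive constant and the number of strong factors is known. Semi-strong factors are set aside, and validity with too many fitted factors is a conjecture. Their test is not designed to detect an omitted factor. Fan, Masini and Medeiros (2023) give a maximum-type test after strong factors have been removed. Passemier, Li and Yao (2017) test the fit of a homoscedastic factor model with detectable factors and proportional $N$ and $T$.

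Without latent factors, tests based on squared correlations are well understood (Breusch and Pagan, 1980; Chen, Zhang and Zhong, 2010; Baltagi, Feng and Kao, 2012; Hounyo, Kao and Kim, 2026). So is their optimality (Cai and Ma, 2013; Butucea and Zgheib, 2016; Hansen, Ploberger and Tong, 2026). We know of no corresponding theory when factors, loadings and variances are all estimated. Our results are the following.

1. One statistic gives valid inference for every relative growth of $N$ and $T$. The factors may be strong, weak or absent, and their paths are unrestricted. We obtain its local power in all these cases.
2. It attains the oracle's maximin power whenever all fitted factors are at or above the detection threshold of Baik, Ben Arous and Péché (2005). This threshold is far below the usual strong-factor condition.
3. The threshold is sharp. When $N$ and $T$ are proportional, one factor below it prevents every valid test from attaining the oracle's power. The worst-case loss of our test is optimal up to a factor $(\log r)^4$.
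4. Whatever the strengths, the test is consistent at the minimax rate against omitted factors, correlated errors and combinations of the two.

The incidental parameters problem of Neyman and Scott (1948) thus has two parts here. Strong factors cause a bias that can be removed at no asymptotic cost. The irreducible cost comes from factors too weak to be located, including those that are fitted but do not exist.

Section 2 sets out the testing problem. Section 3 bounds the power of all tests, and Section 4 constructs ours. Section 5 concludes. All proofs are in the Appendix.

**Notation:** $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. For symmetric $A$, $\mu_j(A)$ is the $j$th largest eigenvalue, $\operatorname{diag}A$ is the diagonal part, and $A_{\rm off}=A-\operatorname{diag}A$. The set $\mathcal P_r$ contains the positive semidefinite matrices of rank at most $r$. We write $x_+=\max(x,0)$, $\nu=\sqrt{NT}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbol $\lesssim$ denotes inequality up to a constant.

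## 2 The testing problem

We observe
$$y_{it}=x_{it}'\beta+\lambda_i'f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1-T_0,\dots,T. \tag{1}$$
Two-way fixed effects are a special case with two factors. As in the theory of Juodis and Reese (2022), $\beta$ is treated as known and set to zero.

The first $T_0=\lceil T/\ell\rceil$ periods form a pilot sample, used only to estimate variances. Here $\ell$ is a tuning sequence with $\ell\to\infty$ and $\ell\le\log\min(N,T)$, so the pilot is a vanishing share of the data. Limits are taken as $\min(N,T)\to\infty$, and all parameters may change with $(N,T)$.

**Assumption 1 (Errors).**
1. $\varepsilon_t=B\eta_t$. The $\eta_{it}$ are i.i.d. over $i$ and $t$, with a fixed sub-Gaussian law of mean zero and variance one.
2. $\|B\|=O(1)$. The diagonal elements $\sigma_i^2$ of $\Omega=BB'$ lie in a known interval $[\sigma_L^2,\sigma_U^2]$, where $0<\sigma_L<\sigma_U<\infty$.

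**Assumption 2 (Factors).** Loadings and factors are non-random. The matrix $\Lambda=(\lambda_1,\dots,\lambda_N)'$ has rank at most a fixed $\bar r$. The diagonal elements $h_i$ of the projection on its column space satisfy $\ell^4\max_ih_i\to0$.

Assumption 2 rules out factors that are concentrated on a handful of units. It restricts neither the size of the factors nor their time paths. Random loadings and factors that are independent of $\eta$ are covered by conditioning.

Let $\Sigma=\operatorname{diag}\Omega$. For a fixed $r$ chosen by the researcher, the null hypothesis is
$$H_0:\quad \operatorname{rank}\Lambda\le r\quad\text{and}\quad B=\Sigma^{1/2}.$$
A test is *valid* if its rejection probability has upper limit at most $\alpha$ along every sequence of null models satisfying Assumptions 1 and 2.

Let $C$ be the $N\times T$ matrix with elements $\lambda_i'f_t$, $t\ge1$. The strength of factor $j\le r$ is
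$$\theta_j=\mu_j(C'\Sigma^{-1}C)/\sqrt{NT}. \tag{2}$$
A strong factor has $\theta_j$ of order $\sqrt{NT}$, and a redundant factor has $\theta_j=0$.

**Assumption 3 (Local alternatives).** $\operatorname{rank}\Lambda\le r$ and $B=\Sigma^{1/2}(I+\Delta)$, where $\|\Delta\|_F^2=O(N/T)$ and $\|\Delta\|^2=o(N/T)$.

The null is the case $\Delta=0$. The bound on $\|\Delta\|$ says that the remaining dependence is not itself a further factor. With $\rho_{ij}$ the error correlations, the magnitude of the alternative is
$$b_{NT}^2=\frac TN\sum_{i\ne j}\rho_{ij}^2 .$$
An example is a row-normalized spatial autoregression on an unknown undirected $d$-regular network, with $d=o(\min(N,T))$ and a coefficient of order $\sqrt{d/T}$.

### 2.1 Heuristic discussion of the main result

Suppose the variances equal one and $T$ is much larger than $N$. Without factors, the eigenvalues of $(YY')_{\rm off}/\nu$ fill the interval $[-2,2]$. Their centered sum of squares has standard deviation 2, and remaining correlation raises it by $b_{NT}^2$.

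A factor of strength $\theta$ adds $\theta^2$ to this sum. It places an eigenvalue at
$$\psi(\theta)=\theta+1/\theta\ \ \text{ for }\theta\ge1,\qquad \psi(\theta)=2\ \ \text{ for }\theta<1 .$$
Fitting the factor deletes this eigenvalue. The net change $\theta^2-\psi(\theta)^2$ equals $-2-\theta^{-2}$ for $\theta\ge1$ and $\theta^2-4$ for $\theta<1$.

In the first case the eigenvalue reveals $\theta$, so the change can be undone. In the second it does not. We then correct as if $\theta=1$, which leaves $-(1-\theta^2)$. This remainder is negative, so it costs power but cannot cause over-rejection.

## 3 Asymptotic results

The bounds in this section apply to all tests. We take $\eta_{it}$ to be Gaussian.

### 3.1 Known common component

**Theorem 1.** *Fix $b>0$ and any loadings and factors satisfying Assumption 2 with $\operatorname{rank}\Lambda\le r$. For every valid test there is a sequence of local alternatives with these loadings and factors, and with $b_{NT}\to b$, along which the power has upper limit at most $\Phi(b^2/2-z_\alpha)$. This remains true if the test may use the common component and the null variances.*

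We call $\Phi(b^2/2-z_\alpha)$ the *oracle power*. Bounds of this kind are familiar from the optimality literature cited above. We include a short proof that needs no condition on $N/T$.

### 3.2 Weak and redundant factors

**Theorem 2.** *Let $N/T\to\kappa\in(0,\infty)$.*

1. *Fix $b>0$ and $\infty\ge\theta_1^\circ\ge\dots\ge\theta_r^\circ\ge0$ with $\theta_r^\circ<1$. There is a number $\pi<\Phi(b^2/2-z_\alpha)$ such that every valid test has upper limiting power at most $\pi$ along some sequence of local alternatives with $b_{NT}\to b$ and $\theta_j\to\theta_j^\circ$.*
2. *For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every sufficiently large fixed $r$, every valid test has upper limiting power at most $\alpha+\epsilon$ along some sequence of local alternatives with $b_{NT}^2\to c_\epsilon r/(\log r)^4$.*

Below the threshold, a slightly stronger factor imitates part of the remaining correlation. A valid test has to allow for that explanation.

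## 4 Re-establishing oracle power

### 4.1 The test statistic

We first need residual sums of squares for individual units. Let $X$ be an $N\times T_*$ matrix with rows $x_i'$, and put $\nu_*=\sqrt{NT_*}+T_*$. Let $\hat P$ project on the eigenvectors of $X'X$ whose eigenvalues exceed the smallest one by more than $\ell\nu_*$. Define
$$d_i(X)=\|(I-\hat P)x_i\|^2 .$$
Only clearly visible factors are removed at this stage.

Let $Y_0$ and $Y$ hold the pilot periods and the remaining $T$ periods. Let $\hat\sigma_i^2$ be $d_i(Y_0)/T_0$, truncated to $[\sigma_L^2,\sigma_U^2]$, and let $\hat\Sigma$ be the corresponding diagonal matrix. Put
$$X=\hat\Sigma^{-1/2}Y,\qquad G=XX',\qquad \hat\tau=\sum_{j>r}\mu_j(G).$$

**If $N>T$,** define
$$S=\sum_{j=r+1}^N\{\mu_j(G)-T\}^2-\sum_{i=1}^N\{d_i(X)-T\}^2,\qquad \hat\psi_j=\frac{\mu_j(G)-\hat\tau/(T-r)-T}{\nu}.$$

**If $N\le T$,** the diagonal of $G$ has to be fitted more precisely. Let $\varphi(x)=x^2/2$ for $|x|\le\ell$ and $\varphi(x)=\ell|x|-\ell^2/2$ otherwise. Let $\hat D$ solve the convex problem
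$$\min\Big\{\sum_j\varphi\big(\mu_j(G-D)/\nu\big):\ D\text{ diagonal},\ 0\le D_{ii}\le 2T\Big\}. \tag{3}$$
Define
$$S=\min_{L\in\mathcal P_r}\|G-\hat D-L\|_F^2,\qquad \hat\psi_j=\frac{\mu_j(G-\hat D)-N}{\nu}.$$
The last minimum requires one eigendecomposition. The criterion goes back to Harman and Jones (1966). Related ways of separating a diagonal matrix from one of low rank appear in Saunderson et al. (2012) and Zhang, Cai and Wu (2022).

In both cases let $\hat\theta_j\ge1$ solve $\hat\theta_j+1/\hat\theta_j=\max(\hat\psi_j,2)$. The statistic is
$$LM_r=\frac{S-\hat\tau^2/(T-r)}{2NT}+\frac12+\frac12\sum_{j=1}^r\hat\theta_j^{-2}, \tag{4}$$
and we reject when $LM_r>z_\alpha$.

### 4.2 Size and local power

Let $\tilde\theta_j$ be defined by (2) with $\hat\Sigma$ in place of $\Sigma$. The following is the main result.

**Theorem 3.** *Under Assumptions 1–3, with no restriction on $N/T$,*
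$$LM_r-\frac12\Big\{b_{NT}^2-\sum_{j=1}^r(1-\tilde\theta_j^2)_+\Big\}\ \xrightarrow{d}\ N(0,1). \tag{5}$$
*In particular, the test is valid. If $\sum_ih_i^2=O(T/N)$, then (5) also holds with $\theta_j$ in place of $\tilde\theta_j$.*

The last condition is automatic when $N=O(T)$. It also holds for any $N/T$ when loadings are i.i.d. with finite fourth moments and a nonsingular second-moment matrix. Theorems 1–3 give the following characterization.

**Corollary 1.** *Let errors be Gaussian and $N/T\to\kappa\in(0,\infty)$. Fix $b>0$ and limiting strengths $\theta_1^\circ\ge\dots\ge\theta_r^\circ$. A valid test that attains the oracle power along all local alternatives with these limits exists if and only if $\theta_r^\circ\ge1$. In that case $LM_r$ is such a test.*

**Remark 1.** By (5), each redundant factor lowers the mean of $LM_r$ by exactly one half. Weak factors lower the effective $b^2$ by at most $r$ in total. Theorem 2 shows that a loss of order $r/(\log r)^4$ cannot be avoided.

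**Remark 2.** Consider the Rademacher-weighted CD statistic computed from the true standardized errors. Given the weights $w_i$, its mean is $\{2T/(N(N-1))\}^{1/2}\sum_{i<j}w_iw_j\rho_{ij}$. The mean square of this shift is $b_{NT}^2/(N-1)$, so it vanishes under the alternatives of Theorem 3.

### 4.3 Power against general alternatives

We now drop Assumption 3, so that the number of factors may exceed $r$. The distance to the null is
$$\delta=\inf\big\{\|CC'/T+\Omega-L-D\|_F:\ L\in\mathcal P_r,\ D\text{ diagonal}\big\}.$$

**Theorem 4.** *Under Assumptions 1 and 2, with no restriction on $N/T$, there is a constant $c_0>0$ such that*
$$LM_r\ge c_0\,\frac TN\,\delta^2-O_P(1).$$
*Hence the power tends to one whenever $T\delta^2/N\to\infty$. For no fixed $K$ is any valid test uniformly consistent over the alternatives with $T\delta^2/N\ge K$.*

**Remark 3.** If $\beta$ is unknown, one may reject when the infimum of $LM_r$ over $\beta$ exceeds $z_\alpha$. This test is valid by Theorem 3. We make no claim about its power.

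## 5 Conclusion

Estimating factors, loadings and variances need not reduce the asymptotic power of a test for remaining cross-section correlation. There is no loss when the $r$th singular value of the standardized common component is at least $(NT)^{1/4}$. Below that level a loss is unavoidable in proportional panels, but the minimax rate is unchanged for fixed $r$.

The optimality is in the maximin sense, so tests aimed at a known network, a common sign or a few large correlations can do better against those alternatives. The results are asymptotic, and we have not studied finite samples. Serial correlation, time-varying variances and the exact maximin power below the threshold remain open.

## Appendix: Proofs

### A.1 Notation and standard bounds

Let $n=\min(N,T)$, $m=\max(N,T)$ and $\gamma=n/m$, so that $n/\nu=\sqrt\gamma$. Passing to subsequences, we assume that $\gamma$ converges and that either $N\le T$ throughout or $N>T$ throughout.

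Write $X=M+E$, where $M=\hat\Sigma^{-1/2}C$, $E=\tilde B\eta$ and $\tilde B=\hat\Sigma^{-1/2}B$. The rows of $E$ are $e_i'$. Put
$$\tilde\Omega=\tilde B\tilde B',\qquad a_i=\tilde\Omega_{ii}=\sigma_i^2/\hat\sigma_i^2,\qquad c=\operatorname{tr}\tilde\Omega,\qquad \tau=\|E\|_F^2 .$$
Let $U$ and $F$ be orthonormal bases of the column space of $\hat\Sigma^{-1/2}\Lambda$ and the row space of $M$. The weights are bounded above and below, so the squared row norms of $U$ are $\lesssim h_i$.

When analyzing the main sample, we condition on the pilot and treat the bounds of Lemma 2 as deterministic. This is legitimate because they hold on pilot events of probability arbitrarily close to one. We use four facts.

**(F1)** For non-random symmetric $K$,
$$\|\eta'K\eta-(\operatorname{tr}K)I\|=O_P(\sqrt T\|K\|_F+T\|K\|).$$
This is the Hanson–Wright inequality combined with a net of the sphere (Vershynin, 2018). It gives $\|E'E-cI\|=O_P(\nu+T)$. By transposition, $\|EE'-T\tilde\Omega\|=O_P(\nu+N)$.

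**(F2)** $\sup_{\|v\|=1}\sum_i(e_i'v)^4=O_P(N+T^2)$.

Indeed, the sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) gives $\mathrm E\sup_{\|v\|=1}\|\tilde B\eta v\|_4\lesssim \mathrm E\|\tilde Bg\|_4+\|\tilde B\|\sqrt T$ for a standard normal vector $g$. The right side is $\lesssim N^{1/4}+\sqrt T$.

**(F3)** Let $P$ be a spectral projection of $V=AA'+W$ on eigenvalues that are at least $y\ge2\|W\|$. For any orthogonal projection $\Pi$,
$$\|(I-\Pi)P\|\le\sqrt{2/y}\,\|(I-\Pi)A\|+\|W\|/y .$$
To see this, invert $V$ on the range of $P$. Then $P=(AA'+W)V^{-1}P$, and $\|A'V^{-1}P\|^2=\|PV^{-1}(V-W)V^{-1}P\|\le2/y$.

**(F4)** If $W$ has zero diagonal and $J$ is symmetric of rank $k$, then $|\langle W,J\rangle|\le\sqrt{6k}\,\|W\|\,\|J_{\rm off}\|_F$.

Let $P$ project on the range of $J$. Then $J_{ii}^2\le P_{ii}\sum_jJ_{ij}^2$, so $J_{ii}^2\le\sum_{j\ne i}J_{ij}^2$ whenever $P_{ii}\le1/2$. Set the at most $2k$ other diagonal elements of $J$ to zero. This preserves $\langle W,J\rangle$ and gives a matrix of rank at most $3k$ and squared Frobenius norm at most $2\|J_{\rm off}\|_F^2$.

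### A.2 Proofs of Theorems 1 and 2

Both proofs use priors whose draws satisfy the required assumptions with probability tending to one. A valid test has average null rejection probability at most $\alpha+o(1)$. A bound on its average power then yields a sequence of alternatives obeying the same bound. Put $\bar T=T_0+T$.

**Proof of Theorem 1.** Subtract the common component, and rescale so that $\sigma_L<1<\sigma_U$. The null is $B=I$. Put $\varrho^2=b^2/(N\bar T)$, draw independent standard normal $\xi_{ij}$ for $j<i$, and generate
$$\varepsilon_{it}=\sqrt{1-\varrho^2(i-1)}\;\eta_{it}+\varrho\sum_{j<i}\xi_{ij}\varepsilon_{jt}.$$
Let $\Xi=(\xi_{ij})$ be strictly lower triangular. Since $\|\varrho\Xi\|=O_P(T^{-1/2})$, we have $\|B-I-\varrho\Xi\|=O_P(1/T)$. Also $2\varrho^2\|\Xi\|_F^2=b^2(N/T)\{1+o_P(1)\}$. Hence Assumptions 1 and 3 hold and $b_{NT}\to b$.

Let $\varepsilon_i\in\mathbb R^{\bar T}$ be the series of unit $i$. Put $A_i=\varepsilon_i\varepsilon_i'-I$ and $K_i=\varrho^2\sum_{j<i}A_j$. After integrating out $\Xi$, the law of $\varepsilon_i$ given its predecessors is $N(0,I+K_i)$.

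Under the null, $\mathrm E\|A_j\|_F^2=\bar T(\bar T+1)$, so Doob's inequality gives $\max_i\|K_i\|_F^2=O_P(1/N)$. Moreover $\operatorname{Var}\|A_j\|_F^2\lesssim T^3$ and $\mathrm E\langle A_j,A_k\rangle^2\lesssim T^2$ for $j\ne k$. The standard deviation of $\|K_i\|_F^2$ is therefore $\lesssim\varrho^4(N^{1/2}T^{3/2}+NT)$, and $\sum_i\|K_i\|_F^2\to b^4/2$ in probability.

The log likelihood ratio is $\frac12\sum_i\{\varepsilon_i'K_i\varepsilon_i-\varepsilon_i'K_i^2(I+K_i)^{-1}\varepsilon_i-\log\det(I+K_i)\}$. The second quadratic form may be replaced by its conditional mean, because the differences form a martingale with conditional variance $O_P(\sum_i\|K_i\|_F^4)=o_P(1)$. Expanding in $K_i$ gives
$$\frac{\varrho^2}4\sum_{i\ne j}\langle A_i,A_j\rangle-\frac{b^4}8+o_P(1).$$
The sum equals $\sum_{i\ne j}\sum_{s\ne t}\varepsilon_{is}\varepsilon_{it}\varepsilon_{js}\varepsilon_{jt}+O_P(N\sqrt T)$. By Lemma 3(a), the limit is $N(-b^4/8,\,b^4/4)$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

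**Proof of Theorem 2.** Let the columns of the data be i.i.d. $N\big(0,\sigma^2(I+\sqrt\kappa\sum_{j\le k}\vartheta_jv_jv_j')\big)$, with $k$ fixed, $v_j$ orthonormal and $\vartheta\in[0,1)^k$. Put $p_l(\vartheta)=\sum_j\vartheta_j^l$.

We use Theorem 3 of Onatski, Moreira and Hallin (2014, arXiv version). It concerns the log likelihood ratio, relative to $\vartheta=0$, of the sample eigenvalues divided by their sum. Under $\vartheta=0$ this converges to a Gaussian process whose mean is minus half its variance. Its covariance is
$$-\frac12\sum_{i,j}\{\log(1-\vartheta_i\tilde\vartheta_j)+\vartheta_i\tilde\vartheta_j\}=\sum_{l\ge2}\frac{p_l(\vartheta)p_l(\tilde\vartheta)}{2l}.$$
By Le Cam's third lemma, tests of $\vartheta$ against $\tilde\vartheta$ based on these eigenvalues have limiting power at most $\Phi(d-z_\alpha)$, where $d^2=\sum_{l\ge2}\{p_l(\vartheta)-p_l(\tilde\vartheta)\}^2/(2l)$.

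To cover all tests, draw the $v_j$ uniformly. Draw $\log\sigma$ uniformly from an interval of length $N^{-1/2}$ around an interior value. The logarithm of the Frobenius norm of the data is $\log\sigma+\frac12\log(N\bar T)+O_P(1/N)$. Up to $o(1)$ in total variation, it is thus independent of the normalized data and has the same law under both hypotheses. The normalized data are invariant under left and right rotations, so their singular values are sufficient.

Under the null, treat spikes $\vartheta^0$ as factors. Under the alternative, treat spikes $\vartheta^1$ as factors, and add $s$ spikes of size $b/\sqrt s$ to $\Omega$, taking $B=\Omega^{1/2}$. The factor strengths converge to the spike sizes, and $\max_ih_i=O_P(\log N/N)$. Under the alternative $b_{NT}\to b$, $\|\Delta\|_F\lesssim1+o_P(1)$ and $\|\Delta\|\lesssim s^{-1/2}+o_P(1)$. Letting $s\to\infty$ sufficiently slowly gives Assumption 3 and the bound $\Phi(d-z_\alpha)$ with
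$$d^2=\sum_{l\ge2}\frac{\{p_l(\vartheta^0)-p_l(\vartheta^1)-b^2\mathbf 1(l=2)\}^2}{2l}. \tag{6}$$

*Part 1.* Use one random factor, with $\vartheta^1=\theta_r^\circ$ and $(\vartheta^0)^2=(\theta_r^\circ)^2+u$. Add under both hypotheses a known component with strengths tending to $\theta_1^\circ,\dots,\theta^\circ_{r-1}$ and $h_i=O(1/N)$. The random factor is asymptotically orthogonal to it on both sides, so the strengths have the required limits. Equation (6) gives $d^2=(b^2-u)^2/4+O(u^2)$, which is below $b^4/4$ for small $u>0$.

*Part 2.* We match moments, following an idea of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Fix $u\in(0,1/3)$ and put $K=\lceil\log r\rceil+3$. Markov's polynomial inequality gives $|p''(0)|/2\le2K^4u^{-2}\max_{[0,u]}|p|$ for polynomials of degree at most $K$. By duality and Carathéodory's theorem, there are at most $K+2$ increasing points $t_j\in[0,u]$ and weights $w_j$ with
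$$\sum_j|w_j|\le2K^4u^{-2},\qquad\sum_jw_jt_j^l=\mathbf 1(l=2)\quad\text{for } l\le K.$$

Set $b^2=ru^2/(4K^4)$. Round the partial sums of $b^2w_j$ to the nearest integers, and let $n_j$ be their increments. Then $\sum_j|n_j|\le r/2+K+2\le r$ for large $r$. Summation by parts gives $|\sum_j(n_j-b^2w_j)t_j^l|\le u^l$.

Put $|n_j|$ copies of $t_j$ in $\vartheta^0$ if $n_j>0$, and in $\vartheta^1$ if $n_j<0$. The term in braces in (6) is at most $u^l+ru^l\mathbf 1(l>K)$ in absolute value. Since $ru^K\le u^3$, we get $d\lesssim u^2$. Choosing $u$ small proves the claim. ∎

### A.3 Proof of Theorem 3

Let $D_E=\operatorname{diag}(EE')$. Define the $n\times n$ matrices
$$\begin{aligned}\mathcal G&=(XX'-D_E)/\nu, &\mathcal W&=(EE'-D_E)/\nu &&\text{if } N\le T,\\ \mathcal G&=(X'X-cI)/\nu, &\mathcal W&=(E'E-cI)/\nu &&\text{if } N>T.\end{aligned}$$
In both cases $\operatorname{tr}\mathcal W=O_P(1)$. Put $x_j=\mu_j(\mathcal G)$, $f(x)=x^2-2\sqrt\gamma\,x$, and
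$$Q=\|(EE')_{\rm off}\|_F^2-\tau^2/T+NT .$$
We show that
$$S-\frac{\hat\tau^2}{T-r}+NT=Q+\nu^2\Big\{\sum_{j>r}f(x_j)-\operatorname{tr}f(\mathcal W)+2r-r\gamma+o_P(1)\Big\}. \tag{7}$$

*The case $N\le T$.* Lemmas 5 and 6 give $S=\nu^2\{\sum_{j>r}x_j^2+o_P(1)\}$. By Lemma 2 and Bernstein's inequality, $\|D_E-TI\|=o_P(T)$. Hence $\mu_j(G)=T+\nu x_j+o_P(T)$ for $j\le r$. Subtracting these from $\operatorname{tr}G=\tau+\nu\sum_jx_j$ gives
$$\hat\tau=\tau-rT+\nu\sum_{j>r}x_j+o_P(T).$$
Here $\tau=NT\{1+o_P(1)\}$, and $\sum_{j>r}x_j=O_P(1)$ by Lemma 5. Therefore
$$\frac{\hat\tau^2}{T-r}=\frac{\tau^2}T+rN^2-2rNT+2N\nu\sum_{j>r}x_j+o_P(\nu^2).$$
Since $\nu^2\operatorname{tr}f(\mathcal W)=\|(EE')_{\rm off}\|_F^2$, this proves (7).

*The case $N>T$.* Substituting $\mu_j(G)=c+\nu x_j$ for $j\le T$ gives the identity
$$S-\frac{\hat\tau^2}{T-r}=\nu^2\sum_{j>r}f(x_j)-\frac{\nu^2(\sum_{j>r}x_j)^2}{T-r}-2T(T-r)c+(N-r)T^2-\sum_i\{d_i(X)-T\}^2 .$$
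With $r=0$, $X=E$ and $\|e_i\|^2$ in place of $d_i(X)$, the left side becomes $Q-NT$.

Lemma 2 gives $c/N\to1$ and $\sum_i(\|e_i\|^2-T)^2=O_P(\ell\nu^2)$. Lemma 1 gives $\sum_i\{d_i(X)-\|e_i\|^2\}^2=o_P(\nu^2/\ell)$. By Cauchy–Schwarz, the last sums in the two identities differ by $o_P(\nu^2)$. Subtracting the identities yields (7) with the additional term
$$-\Big(\sum_{j>r}x_j\Big)^2\Big/(T-r) \tag{8}$$
inside the braces. This step uses only Assumptions 1 and 2. Under Assumption 3, (8) is $o_P(1)$ by Lemma 5.

*Conclusion.* In both cases $\hat\psi_j=x_j-\sqrt\gamma+o_P(1)$. Lemma 5 then gives $\hat\theta_j^{-2}=\max(\tilde\theta_j,1)^{-2}+o_P(1)$. Inserting (9) below in (7),
$$LM_r=\frac Q{2\nu^2}+\frac12\sum_{j\le r}\big\{\tilde\theta_j^2-\psi(\tilde\theta_j)^2+2+\max(\tilde\theta_j,1)^{-2}\big\}+o_P(1).$$
Each term in braces equals $-(1-\tilde\theta_j^2)_+$. Lemma 3(c) gives (5), and Lemma 2(c) gives the last assertion. ∎

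### A.4 Proof of Theorem 4

Let $\tilde\delta$ be defined as $\delta$ with $(M,\tilde\Omega)$ in place of $(C,\Omega)$. The weights are bounded above and below, so $\delta\lesssim\tilde\delta$.

*The case $N>T$.* Write $\nu\mathcal G=AA'+\nu\mathcal W-E'UU'E$ with $A=X'U$, and note that $\|E'U\|^2=O_P(T)$. Let $\hat L$ be the part of $\nu\mathcal G$ belonging to its $r$ largest eigenvalues, and put $x=\|AA'-\hat L\|_F$.

The matrix $AA'-\hat L$ has bounded rank and $\|\mathcal W\|=O_P(1)$. Hence
$$\sum_{j>r}f(x_j)-\operatorname{tr}f(\mathcal W)\ge(x/\nu)^2-O_P(1)(1+x/\nu),\qquad\Big|\sum_{j>r}x_j\Big|\le O_P(1)(1+x/\nu).$$
By (7), (8) and Lemma 3(b),
$$2\nu^2LM_r\ge\tfrac12\big(T^2\|\tilde\Omega_{\rm off}\|_F^2+x^2\big)-O_P(\nu^2).$$
Finally, $T\tilde\delta\le T\|\tilde\Omega_{\rm off}\|_F+\sqrt{\bar r}\,\mu_{r+1}(MM')$, and $\mu_{r+1}(MM')\le2\mu_{r+1}(AA')+O_P(T)\le2x+O_P(\nu)$.

*The case $N\le T$.* Put $A=XF$ and $W=\{E(I-FF')E'-T\tilde\Omega\}_{\rm off}$. Then $\|EF\|^2=O_P(N)$ and $\|W\|=O_P(\nu)$. Lemma 3(b) gives $\|W\|_F^2=\tau^2/T+O_P(\nu^2)$.

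Let $\hat L$ attain the minimum defining $S$. Then $S=\|W+\Psi\|_F^2$, where
$$\Psi=AA'+T\tilde\Omega-\hat L-D_1$$
for a diagonal $D_1$ with $\|D_1\|=O_P(T)$. Put $x=\|\Psi\|_F$.

Choose a non-random symmetric $\Omega_1$ of rank at most $r+\bar r$ that minimizes $T\|(\tilde\Omega-\Omega_1)_{\rm off}\|_F$ to within one. Since $(\hat L-AA')/T$ is a competitor, the matrix $K=T(\tilde\Omega-\Omega_1)_{\rm off}$ satisfies $\|K\|_F\le x+1$. As $K$ is non-random, $\langle W,K\rangle=O_P(\sqrt T+N)\|K\|_F$. The rest of $\Psi_{\rm off}$ is the off-diagonal part of a matrix of bounded rank, and (F4) applies to it. Thus
$$S\ge\tau^2/T+x^2-O_P(\nu)(x+\nu).$$

Next, $\hat\tau\le\tau+\bar r\mu_{r+1}(AA')$ and $\mu_{r+1}(AA')\le x+O_P(T)$. So
$$\hat\tau^2/(T-r)\le\tau^2/T+O_P(\nu)(x+\nu)+O(x^2/T).$$
Together these give $2\nu^2LM_r\ge x^2/2-O_P(\nu^2)$.

It remains to show that $T\tilde\delta\lesssim x+O_P(\nu)$. Let $V_1$ hold the right singular vectors of $A$ with singular values above $\sqrt T$, and $V_2$ the others. Put $J=I-EFV_1(AV_1)^+$, where $^+$ denotes the Moore–Penrose inverse. Then $J-I$ has bounded rank and norm $O_P(\sqrt{N/T})$, and $\|J\|\lesssim1$ with probability tending to one.

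Moreover $JAV_1=MFV_1$ and $JAV_2=AV_2$, with $\|AV_2\|\le\sqrt T$. It follows that $\|JAA'J'-MM'\|_F=O_P(\nu)$. Conjugation by $J$ also changes $T\tilde\Omega-D_1$ by $O_P(\nu)$ in Frobenius norm. Therefore
$$T\tilde\delta\le\|MM'+T\tilde\Omega-J\hat LJ'-D_1\|_F\le\|J\Psi J'\|_F+O_P(\nu)\lesssim x+O_P(\nu).$$

*Optimality of the rate.* Apply Theorem 1 with $C=0$ and $b$ large. By (F4), $\delta^2\ge\|\Omega_{\rm off}\|_F^2-6r\|\Omega_{\rm off}\|^2$, so $T\delta^2/N\ge\sigma_L^4b^2-o(1)$. Yet the power stays bounded away from one. ∎

### A.5 Auxiliary lemmas

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $X=M+E$ be either the pilot matrix or the weighted main sample, with $T_*$ columns. Then $\sum_i\{d_i(X)-\|e_i\|^2\}^2=o_P(\nu_*^2/\ell)$.*

**Proof.** Define $U$, $F$ and $c$ for the matrix at hand, and put $h=\max_ih_i$. We have $X'X-cI=AA'+W$ with $A=X'U$, $\|W\|=O_P(\nu_*)$ and $\|E'U\|^2=O_P(T_*)$. The smallest eigenvalue of $X'X$ is thus $c+O_P(\nu_*)$, and $\operatorname{rank}\hat P\le\bar r$ with probability tending to one.

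The definition of $\hat P$ gives $\|(I-\hat P)A\|^2=O_P(\ell\nu_*)$. Hence $K=U'M(I-\hat P)$ satisfies $\|K\|^2=O_P(\ell\nu_*)$. By (F3), $\|(I-FF')\hat P\|^2=O_P(1/\ell)$. With $u_i'$ the rows of $U$,
$$d_i(X)-\|e_i\|^2=-\|\hat Pe_i\|^2+2u_i'Ke_i+\|K'u_i\|^2 .$$
Using (F2), $\sum_ih_i^2\le\bar rh$ and $N+T_*^2\le\nu_*^2$,
$$\begin{aligned}\sum_i\|\hat Pe_i\|^4&\lesssim\sum_i\|F'e_i\|^4+\sum_i\|\hat P(I-FF')e_i\|^4=O_P(N+\nu_*^2/\ell^2),\\ \sum_i(u_i'Ke_i)^2&\lesssim\Big(\sum_ih_i^2\Big)^{1/2}\Big(\sum_i\|Ke_i\|^4\Big)^{1/2}=O_P(\sqrt h\,\ell\nu_*^2),\\ \sum_i\|K'u_i\|^4&=O_P(h\ell^2\nu_*^2).\end{aligned}$$
Each is $o_P(\nu_*^2/\ell)$, because $N\le\nu_*^2/T_*$, $\ell/T_*\to0$ and $\ell^4h\to0$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) $\sum_i(a_i-1)^2=O_P(1+N\ell/T)$. If $N=O(T)$, then $\max_i|a_i-1|=o_P(1)$.*

*(b) Under Assumption 3, $\|\tilde B-I\|_F^2=o_P(N)$, $\|\tilde\Omega_{\rm off}\|^2=o(N/T)$ and $(T/N)\|\tilde\Omega_{\rm off}\|_F^2=b_{NT}^2+o_P(1)$. If also $N=O(T)$, then $\|\tilde B-I\|=o_P(1)$.*

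*(c) If $\sum_ih_i^2=O(T/N)$, then $\tilde\theta_j=\theta_j\{1+o_P(1)\}$.*

**Proof.** We have $|a_i-1|\lesssim\omega_{1i}+\omega_{2i}$. Here $\omega_{1i}=|T_0^{-1}\sum_{t\le0}\varepsilon_{it}^2-\sigma_i^2|$, so $\mathrm E\omega_{1i}^2\lesssim1/T_0$, and $\sum_i\omega_{2i}^2=o_P(1+N/T)$ by Lemma 1. This and Bernstein's inequality give (a). For non-random $k_i\ge0$ it also gives
$$\sum_ik_i|a_i-1|=O_P\Big(T_0^{-1/2}\sum_ik_i\Big)+o_P\Big(\Big\{(1+N/T)\sum_ik_i^2\Big\}^{1/2}\Big).$$

Take $k_i=\sum_{j\ne i}\rho_{ij}^2$. Under Assumption 3, $\sum_ik_i\lesssim N/T$ and $\max_ik_i\lesssim\min(1,N/T)$, so the sum is $o_P(N/T)$. Since $\tilde\Omega_{ij}^2=a_ia_j\rho_{ij}^2$, the third claim in (b) follows. The others follow from (a) and $\tilde B=\operatorname{diag}(\sqrt{a_i})(I+\Delta)$.

For (c), let $U_0$ be an orthonormal basis of the column space of $\Sigma^{-1/2}\Lambda$. Then $|\tilde\theta_j-\theta_j|\le\theta_j\|U_0'\operatorname{diag}(a_i-1)U_0\|\lesssim\theta_j\sum_ih_i|a_i-1|$. Take $k_i=h_i$. ∎

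**Lemma 3.** *(a) $V_0=\sum_{i\ne j}\sum_{s\ne t}\eta_{is}\eta_{it}\eta_{js}\eta_{jt}$ satisfies $V_0/(2NT)\xrightarrow{d}N(0,1)$.*

*(b) Under Assumption 1, $\|(EE'-T\tilde\Omega)_{\rm off}\|_F^2=\tau^2/T+O_P(\nu^2)$ and $Q\ge T^2\|\tilde\Omega_{\rm off}\|_F^2/2-O_P(\nu^2)$.*

*(c) Under Assumptions 1–3, $Q=V_0+\nu^2b_{NT}^2+o_P(\nu^2)$.*

**Proof.** (a) $V_0$ is four times a sum over the four-cycles of the complete bipartite graph on units and periods. Its variance is $4N(N-1)T(T-1)$.

A product of $k$ cycles has non-zero mean only if every edge occurs at least twice. It then involves at most $k$ units and $k$ periods. If both bounds are attained, each vertex lies in exactly two cycles. Two cycles that share an edge must then share the adjacent edges, and so they coincide. All other products contribute $O((NT)^k/n)$. Thus only pairings contribute to the limiting moments, which are Gaussian.

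(b), (c) Let $z_t=\tilde B\eta_t$ and $A_t=(z_tz_t'-\tilde\Omega)_{\rm off}$. Expanding,
$$Q=V+T(T-1)\|\tilde\Omega_{\rm off}\|_F^2+2(T-1)\sum_t\langle\tilde\Omega_{\rm off},A_t\rangle+R,$$
where
$$V=\sum_{s\ne t}\langle A_s,A_t\rangle,\qquad R=\sum_t(\|z_t\|^2-\tau/T)^2-\sum_{i,t}z_{it}^4+NT .$$

For non-random $K$ we have $\operatorname{Var}(\eta_t'K\eta_t)\lesssim\|K\|_F^2$. Hence $\sum_t\langle\tilde\Omega_{\rm off},A_t\rangle=O_P(\sqrt T\|\tilde\Omega_{\rm off}\|_F)$ and $\mathrm EV^2\lesssim T^2\mathrm E\|A_1\|_F^2\lesssim\nu^4$. With $A_t^0=(\eta_t\eta_t')_{\rm off}$, we have $V-V_0=\sum_{s\ne t}\langle A_s-A_s^0,A_t+A_t^0\rangle$. Therefore
$$\mathrm E(V-V_0)^2\lesssim T^2\,\mathrm E\|z_1z_1'-\eta_1\eta_1'\|_F^2\lesssim T^2N\|\tilde B-I\|_F^2 .$$

By Chebyshev's inequality,
$$R=T\Big\{\operatorname{Var}\|z_1\|^2-\sum_i\mathrm Ez_{i1}^4+N\Big\}+O_P(N\sqrt T).$$
The term in braces vanishes at $\tilde B=I$, and in general it is $\lesssim\sqrt N\|\tilde B-I\|_F$ in absolute value. These bounds give the second claim in (b) and, with Lemma 2, part (c).

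For the first claim in (b), subtract $T^2\|\tilde\Omega_{\rm off}\|_F^2+2T\sum_t\langle\tilde\Omega_{\rm off},A_t\rangle$ from the expansion, and use $\|\tilde\Omega\|_F^2\lesssim N$. ∎

**Lemma 4.** *Let $H$ be $n\times m$ with i.i.d. elements distributed as $\eta_{it}$. Let $\mathcal M$ be non-random of rank at most $r$, with $\mu_j(\mathcal M\mathcal M')/\nu\to\vartheta_j<\infty$. Then, for $j\le r$,*
$$\{\mu_j\big((\mathcal M+H)(\mathcal M+H)'\big)-m-n\}/\nu\xrightarrow{p}\psi(\vartheta_j).$$

**Proof.** For $\lim\gamma>0$ and distinct positive $\vartheta_j\ne1$, this is Theorem 2.2 of Ding (2020), which extends Benaych-Georges and Nadakuditi (2012). Other values follow by perturbing the $\vartheta_j$ and using Weyl's inequality.

For $\gamma\to0$, Feldman (2023) treats random singular vectors or Gaussian noise, so we give an argument for our case. Let $W=(HH'-mI)/\nu$. Its spectral distribution tends to the semicircle law (Bai and Yin, 1988), and $\mu_1(W)\to2$ (Chen and Pan, 2012). Let $s(z)=-1/\{z+s(z)\}$ be the Stieltjes transform of that law.

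Fix $z$ with $\operatorname{Im}z>0$ and a non-random unit vector $u$. Let $g_t$ be the columns of $H$, and put
$$R=(W-z)^{-1},\qquad R_t=(W-g_tg_t'/\nu-z)^{-1},\qquad q_t=g_t'R_tg_t/\nu .$$
Then $R-R_t=-R_tg_tg_t'R_t/\{\nu(1+q_t)\}$. The factor $(1+q_t)^{-1}=1-g_t'Rg_t/\nu$ tends to one in every $L^p$. So $u'(R-R_t)u$ is $O(1/\nu)$ in $L^2$, and the Efron–Stein inequality gives $\operatorname{Var}(u'Ru)=O(1/n)$. Next,
$$1+z\,u'Ru=u'WRu=\frac1\nu\sum_t\Big\{\frac{(u'g_t)(g_t'R_tu)}{1+q_t}-u'Ru\Big\}.$$
Here $\mathrm E(u'g_t)(g_t'R_tu)=\mathrm Eu'Ru+O(1/\nu)$, and $mq_t/\nu=g_t'R_tg_t/n\to s(z)$ in every $L^p$. Taking expectations gives $1+z\,\mathrm Eu'Ru=-s(z)\mathrm Eu'Ru+o(1)$. Hence $u'Ru\to s(z)$ in probability.

Write $\mathcal M\mathcal M'/\nu=AA'$, where $A$ is $n\times r$ with orthogonal columns. By polarization and $\mu_1(W)\to2$, for real $x>2$,
$$A'(x-W)^{-1}A\xrightarrow{p}\tfrac12\big(x-\sqrt{x^2-4}\big)\operatorname{diag}(\vartheta_j).$$
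The number of eigenvalues of $W+AA'$ above $x$ equals the number of eigenvalues of the left side above one. Also $\mu_j(W+AA')\ge\mu_j(W)\to2$. Thus $\mu_j(W+AA')\to\psi(\vartheta_j)$. The cross term is negligible, since $\|\mathcal MH'\|/\nu=O_P(\gamma^{1/4})$. ∎

**Lemma 5.** *Under Assumptions 1–3, $\|\mathcal W\|=O_P(1)$, $\sum_{j>r}x_j=O_P(1)$, and*
$$\sum_{j>r}f(x_j)-\operatorname{tr}f(\mathcal W)=\sum_{j\le r}\{\tilde\theta_j^2-\psi(\tilde\theta_j)^2\}+r\gamma+o_P(1). \tag{9}$$
*Along subsequences with $\tilde\theta_j\to\vartheta_j\in[0,\infty]$, we have $x_j-\sqrt\gamma\xrightarrow{p}\psi(\vartheta_j)$ for $j\le r$.*

**Proof.** It suffices to work along such subsequences. Let $\mathcal M,\mathcal E,H$ be $M,E,\eta$ if $N\le T$, and their transposes otherwise. Then $\mathcal G=\mathcal W+\Gamma$, where
$$\Gamma=(\mathcal M\mathcal M'+\mathcal M\mathcal E'+\mathcal E\mathcal M')/\nu .$$
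Let $\Gamma_H$ be the same expression with $H$ in place of $\mathcal E$, and put $\mathcal W_H=(HH'-mI)/\nu$. Lemma 2 implies $\sqrt\gamma\|\tilde B-I\|\to0$.

*Step 1: the noise.* We claim that $\|\mathcal W-\mathcal W_H\|=o_P(1)$. For $N>T$, apply (F1) with $K=\tilde B'\tilde B-I$. For $N\le T$, write
$$\mathcal W=\tilde B\mathcal W_H\tilde B'-\operatorname{diag}(EE'-T\tilde\Omega)/\nu+T\tilde\Omega_{\rm off}/\nu .$$
The second term is $O_P(\sqrt{\log N/N})$ by Bernstein's inequality, and Lemma 2(b) handles the others.

In particular $\|\mathcal W\|=O_P(1)$. Let $V$ hold the first $r$ right singular vectors of $\mathcal M$. Then $\Gamma+\mathcal EVV'\mathcal E'/\nu\in\mathcal P_r$ and $\|\mathcal EV\|^2=O_P(n)$. So $\mathcal G$ is a matrix in $\mathcal P_r$ plus one of norm $O_P(1)$. After its $r$ largest eigenvalues are deleted, it differs from $\mathcal W$ by a matrix of bounded rank and norm $O_P(1)$. This gives $\sum_{j>r}x_j=O_P(1)$.

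*Step 2: all $\vartheta_j$ finite.* Here $\|\Gamma-\Gamma_H\|^2=O_P(\sqrt\gamma\|\tilde B-I\|^2)=o_P(1)$. Lemma 4 gives the limits of $x_1,\dots,x_r$, and so $f(x_j)=\psi(\vartheta_j)^2-\gamma+o_P(1)$. Since $\Gamma$ and $\Gamma_H$ have bounded rank,
$$\operatorname{tr}f(\mathcal G)-\operatorname{tr}f(\mathcal W)=2\langle\mathcal W_H,\Gamma_H\rangle+\|\Gamma_H\|_F^2-2\sqrt\gamma\operatorname{tr}\Gamma_H+o_P(1). \tag{10}$$

Let $u_j,v_j$ be the singular vectors of $\mathcal M$, and put $w_j=Hv_j/\sqrt\nu$. Then
$$\Gamma_H=\sum_j\big\{\tilde\theta_ju_ju_j'+\tilde\theta_j^{1/2}(u_jw_j'+w_ju_j')\big\},$$
with $u_j'w_k=o_P(1)$ and $w_j'w_k=\sqrt\gamma\,\mathbf 1(j=k)+o_P(1)$. Hence $\|\Gamma_H\|_F^2-2\sqrt\gamma\operatorname{tr}\Gamma_H=\sum_j\vartheta_j^2+o_P(1)$.

For non-random unit vectors $u$ and $v$, we have $u'\mathcal W_Hu=O_P(n^{-1/2})$ and
$$\nu\,u'\mathcal W_HHv=\sum_{s,t}v_t\,u'(g_sg_s'-I)g_t ,$$
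where $g_t$ are the columns of $H$. The terms with $s\ne t$ have mean zero given either argument, so their sum has second moment $O(mn)$. The sum over $s=t$ has mean $O(\sqrt{mn})$ and variance $O(n^2)$. Thus $u'\mathcal W_HHv=O_P(1)$ and $\langle\mathcal W_H,\Gamma_H\rangle=o_P(1)$. Subtracting $\sum_{j\le r}f(x_j)$ from (10) gives (9).

*Step 3: exactly $q\ge1$ of the $\vartheta_j$ infinite.* Let $U_1,V_1$ hold the first $q$ singular vectors of $\mathcal M$. Write $\mathcal G=AA'+\mathcal W_1$, where
$$A=U_1\operatorname{diag}(\tilde\theta_1^{1/2},\dots,\tilde\theta_q^{1/2})+\mathcal EV_1/\sqrt\nu .$$
The matrix $\mathcal W_1$ does not depend on $\tilde\theta_1,\dots,\tilde\theta_q$. Both $\|\mathcal W_1\|$ and $\|\mathcal EV_1\|/\sqrt\nu$ are $O_P(1)$. We work on an event of probability close to one on which they are bounded.

Suppose $\tilde\theta_q\ge K$ for a large constant $K$. Then $\mathcal G$ has exactly $q$ eigenvalues above $K/4$. Let $P$ be their spectral projection. By (F3) and equality of ranks, $\|P-U_1U_1'\|\lesssim K^{-1/2}$.

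The identity $(I-P)\mathcal GP=0$ gives $(I-P)A(A'P)=-(I-P)\mathcal W_1P$. The $q$ singular values of $A'P$ are $\gtrsim\sqrt K$, so $\|(I-P)A\|\lesssim K^{-1/2}$. Consequently
$$(I-P)\mathcal G(I-P)-(I-U_1U_1')\mathcal W_1(I-U_1U_1')$$
has bounded rank and norm $\lesssim K^{-1/2}$.

The second matrix in this difference does not depend on $\tilde\theta_1,\dots,\tilde\theta_q$. Replacing these strengths by $K$ therefore changes $x_{q+1},\dots,x_r$ and $\sum_{j>r}f(x_j)$ by $O(K^{-1/2})$. The $q$ zero eigenvalues created by the projection play no role, because $f(0)=0$ and $x_r\ge2-o_P(1)$ in the modified model.

Apply Step 2 to the modified model and let $K\to\infty$. Since $\theta^2-\psi(\theta)^2\to-2$ as $\theta\to\infty$, we obtain (9) and the limits of $x_j$ for $q<j\le r$. For $j\le q$, $x_j\to\infty$ by Weyl's inequality. ∎

**Lemma 6.** *Let Assumptions 1–3 hold and $N\le T$. Then $\|\hat D-D_E\|_F=o_P(\nu)$ and $S=\nu^2\{\sum_{j>r}x_j^2+o_P(1)\}$.*

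**Proof.** Write $D=D_E-\nu Z$ with $Z$ diagonal. The objective in (3) is the convex function $\operatorname{tr}\varphi(\mathcal G+Z)$, whose gradient is $\operatorname{diag}\varphi'(\mathcal G+Z)$. The point $Z=0$ is feasible with probability tending to one. All bounds below are uniform over $\|Z\|_F\le1$.

Let $\Pi$ project on the columns of $U$ and $EF$, so that $(I-\Pi)\Gamma=0$. We have $F'E'EF/N\to I$, $U'EF=O_P(1)$ and $\max_i\|F'e_i\|^2=O_P(\sqrt N)$. Hence
$$\max_i\Pi_{ii}=O_P\big(\max_ih_i+N^{-1/2}\big)=o_P(\ell^{-2}).$$

By Step 1 of Lemma 5, with probability tending to one $\mathcal G+Z$ has no eigenvalue below $-\ell$ and at most $r$ above $\ell$. Let $V=(\mathcal G+Z-\ell I)_+$. Then
$$\varphi'(\mathcal G+Z)=\mathcal W+Z+J,\qquad J=\Gamma-V,$$
where $J$ has bounded rank and norm $O_P(\ell)$. Split
$$J=\Pi J+(I-\Pi)J\Pi-(I-\Pi)V(I-\Pi).$$
The diagonals of the first two terms have Frobenius norm at most $\max_i\Pi_{ii}^{1/2}\|J\|_F=o_P(1)$. For the third, the inequality $(x-\ell)_+\le x^2/(4\ell)$ gives
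$$0\preceq(I-\Pi)V(I-\Pi)\preceq(I-\Pi)(\mathcal W+Z)^2(I-\Pi)/(4\ell).$$
That term thus has rank at most $r$ and norm $O_P(1/\ell)$.

Since $\mathcal W$ has zero diagonal, the gradient equals $Z+o_P(1)$ in Frobenius norm. For any fixed $\epsilon\in(0,1)$, convexity then makes the objective strictly increasing along every ray beyond radius $\epsilon$. Hence the minimizer satisfies $\|\hat Z\|_F=o_P(1)$.

Let $R(Z)$ be $\mathcal G+Z$ minus its best approximation in $\mathcal P_r$. The matrix $R(Z)-\mathcal W-Z$ has bounded rank and norm $O_P(1)$, so $\|\operatorname{diag}R(Z)\|_F=O_P(1)$. By optimality,
$$\|R(\hat Z)\|_F^2\le\|R(0)+\hat Z\|_F^2,\qquad\|R(0)\|_F^2\le\|R(\hat Z)-\hat Z\|_F^2 .$$
As $\hat Z$ is diagonal, $S/\nu^2=\|R(\hat Z)\|_F^2=\|R(0)\|_F^2+o_P(1)$. By Lemma 5, $x_r>0$ with probability tending to one, and then $\|R(0)\|_F^2=\sum_{j>r}x_j^2$. ∎
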